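# Bandit Convex Optimization with Separable Losses and Its Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bandit Convex Optimization with Separable losses (BCO-S). In every round, a learner picks a point of a $d$-dimensional convex set in $\mathbb R^m$. The loss is a sum of $m$ unknown convex functions, one for each coordinate, and only a noisy value of the sum is observed. When the constraints couple the coordinates, the best $\sqrt T$ guarantees we know of are those for general convex losses, which give $\tilde O(d^{5/2}\sqrt T)$ regret against an adversary. We give an algorithm with regret $\tilde O(\sqrt{mdT})$. The bound holds for every compact convex set, with high probability, against an adaptive adversary, and without Lipschitz or smoothness assumptions. A lower bound shows that the minimax regret is $\tilde\Theta(m\sqrt T)$ on every full-dimensional set once $T$ is large. As an application, we determine up to logarithmic factors the minimax regret of budget allocation from total returns, for divisible and indivisible budgets, and attain it in polynomial time.

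## 1 Introduction

Bandit convex optimization models sequential decisions in which the learner sees only the cost of the decision taken [1, 2]. Regret of order $\sqrt T$ over $T$ rounds is achievable up to logarithms [3, 4, 5], and the main remaining question is the dependence on the dimension $d$ [6]. For linear losses the worst-case answer is $\tilde\Theta(d\sqrt T)$ [7, 8]. For general adversarial convex losses, the best bound we know of is $\tilde O(d^{5/2}\sqrt T)$ [9].

Many applications lie between these two classes. An advertiser divides a budget among channels with diminishing returns and sees only total sales. This is the blind resource allocation problem [10]. An operator routes traffic over congested links and sees only the total delay. In both cases the objective is a sum of arbitrary concave or convex functions of single coordinates.

On a box, such problems are easy: each coordinate can run its own one-dimensional algorithm on the total loss. A budget or a flow constraint rules this out, since the coordinates can no longer be explored independently. One can instead discretize every coordinate and run a linear bandit algorithm. The grid must then grow polynomially with $T$, and the $\sqrt T$ rate is lost. To our knowledge, it has been open whether separable convex losses under coupling constraints admit the same worst-case rate as linear losses.

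We show that they do. Our algorithm, Radially Smoothed Exponential Weights (RSEW), draws a candidate point and shrinks it toward the mean of its weights by one random factor. The result is always feasible. With a suitable distribution for the factor, the expected loss is smooth in the *logarithm* of each coordinate's distance from the mean. It is therefore within $1/T$ of a linear function of $O(m\log^2(mT))$ known features, and it can be estimated by least squares.

This paper makes three contributions: (a) the RSEW algorithm, with regret $\tilde O(\sqrt{mdT})$ on every $d$-dimensional compact convex subset of $\mathbb R^m$; (b) a lower bound $\Omega(d\sqrt T)$ on every such set for large $T$, which matches up to logarithms whenever $d=\Omega(m)$; and (c) applications to routing and allocation, including the minimax rate $\tilde\Theta(\sqrt{m\min\{m,B\}T})$ for allocating $B$ units to $m$ resources. Our implementation runs in polynomial time for allocation. On a general convex set it takes exponential time.

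**Related Work.** The closest technique is the one-dimensional kernel method of Bubeck, Lee and Eldan [5]. They play a uniform point on the segment between a sample of the exponential weights and its mean. We take from them this way of playing and the convexity inequality in Proposition 1. Their estimator uses importance weighting, and in higher dimensions they use a different kernel and obtain $\tilde O(d^{9.5}\sqrt T)$. Our new step is Lemma 2, which shows that a smoother segment kernel makes separable losses nearly finite-dimensional.

For general stochastic convex losses, Newton-type methods achieve an exponent of $d$ between $3/2$ and $7/4$, depending on the setting and the geometry [11, 12]. When $d=\Omega(m)$, our bound improves on these as well. Lattimore [13] obtains $\tilde O(d\sqrt T)$ for losses that depend on a single unknown direction. We treat many known directions, and neither class contains the other.

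Exponential weights with least-squares estimates and design-based exploration comes from linear bandits [7, 8]. The bonus that gives a high-probability bound follows Bartlett et al. [14]. Chatterji et al. [15] combine exponential weights with finite-dimensional approximations for losses that are assumed to lie in a kernel space.

For blind resource allocation, Achddou et al. [10] prove regret of order $T^{2/3}$ for direct search under regularity assumptions. Fontaine et al. [16] study allocation with the richer feedback of noisy gradients. Oki and Sakaue [17] obtain $O(Bm^{1/3}T^{2/3})$ for stochastic M$^\natural$-concave rewards, which include indivisible allocation.

## 2 Problem Definition

An instance has (a) a known compact convex set $K\subset\mathbb R^m$ of affine dimension $d\ge1$, (b) a known horizon $T\ge2$, and (c) unknown losses from the following class.

**Definition 1.** The class $\mathcal F(K)$ consists of the functions $f:K\to[0,1]$ of the form $f(x)=\sum_{i=1}^m f_i(x_i)$, where each $f_i$ is real-valued and convex on the projection of $K$ to coordinate $i$.

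Only the sum is assumed to be bounded. In round $t$, an adversary who knows the past chooses $f_t\in\mathcal F(K)$. The learner then plays $X_t\in K$ and observes $Z_t=f_t(X_t)+\xi_t$. Conditionally on everything preceding the observation, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret against $x\in K$ is
$$R_T(x)=\sum_{t=1}^T\big(f_t(X_t)-f_t(x)\big).$$
The *stochastic* case is the one where all the $f_t$ are equal. The notation $\tilde O$ hides powers of $\log(mT)$.

BCO-S also covers losses $\sum_{i=1}^m f_i(\langle a_i,w\rangle)$ with known directions $a_i$, where $w$ ranges over a compact convex set. One takes $K$ to be the image of that set under $w\mapsto(\langle a_i,w\rangle)_{i\le m}$.

We discard the coordinates that are constant on $K$ and rescale the others, so that every projection of $K$ is $[0,1]$. For each $i$, choose a point of $K$ with $x_i=0$ and one with $x_i=1$. Let $x^\circ$ be the average of these $2m$ points, and put
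$$\mathrm{sh}(x)=\Big(1-\frac1T\Big)x+\frac{x^\circ}{T},\qquad K^\circ=\mathrm{sh}(K),\qquad \varepsilon=\frac1{2mT}.$$
The set $K^\circ$ is convex. By construction and by convexity of the losses,
$$K^\circ\subseteq K\cap[\varepsilon,1-\varepsilon]^m,\qquad f(\mathrm{sh}(x))\le f(x)+1/T\quad\text{for all } f\in\mathcal F(K),\ x\in K. \tag{1}$$

## 3 Solving BCO-S

This section presents RSEW and its regret bounds. The algorithm has three components. Throughout, $L=\lceil\log_2(2mT)\rceil$.

*The shrinking factor.* Let $V_1,\dots,V_L$ be independent and uniform on $[0,1/L]$, and set
$$U=\exp(-V_1-\dots-V_L).$$
Then $0<U\le1$, and Jensen's inequality gives $\bar u:=\mathbb EU\ge e^{-1/2}>1/2$.

*The features.* For $\sigma\in\{-1,1\}$ and $j=1,\dots,9L$, define the cell
$$I_{\sigma,j}=\{s:\ \sigma s>0,\ -j/6<\ln|s|\le-(j-1)/6\}.$$
These cells partition $\{s:e^{-3L/2}<|s|\le1\}$. Given a center $c\in K^\circ$ and a point $y\in K^\circ$, write $s_i=y_i-c_i$. The vector $\phi_c(y)$ lists the constant $1$ and, for every $i$, the numbers
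$$s_i\qquad\text{and}\qquad \mathbf 1\{s_i\in I_{\sigma,j}\}(\ln|s_i|)^l\quad\text{for all }\sigma,\ j\text{ and }0\le l<L.$$
Features of the last kind are zero outside their cell. The dimension is $D=1+m(1+18L^2)$, so $20\le D\le20mL^2$.

*The exploration distribution.* A distribution $\pi$ on a finite set $\mathcal Y$ is a *$\kappa$-design* for $\phi:\mathcal Y\to\mathbb R^D$ if
$$\max_{y\in\mathcal Y}\langle\theta,\phi(y)\rangle^2\le\kappa\,\mathbb E_{Y\sim\pi}\langle\theta,\phi(Y)\rangle^2\quad\text{for all }\theta\in\mathbb R^D.$$
By the Kiefer–Wolfowitz theorem [18], a $D$-design always exists.

---

**Algorithm 1. RSEW: Radially Smoothed Exponential Weights for BCO-S**

**Input:** a finite set $\mathcal X\subset K$, confidence $\delta\in(0,1]$, design quality $\kappa\ge D$, and a switch $\beta\in\{0,1\}$.

1. Set $\mathcal Y=\mathrm{sh}(\mathcal X)$, $H=\ln(3|\mathcal X|/\delta)$, $\eta=\frac12\sqrt{H/(\kappa T)}$, $\gamma=\eta\kappa$, and $w_1\equiv1$ on $\mathcal Y$.
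2. For $t=1,\dots,T$, perform lines 3–8.
3. Set $p_t=w_t/\sum_y w_t(y)$, $c_t=\sum_y p_t(y)y$, and $\phi_t=\phi_{c_t}$.
4. Take a $\kappa$-design $\pi_t$ for $\phi_t$. Set $q_t=(1-\gamma)p_t+\gamma\pi_t$ and $Q_t=\sum_yq_t(y)\phi_t(y)\phi_t(y)^\top$.
5. Draw $Y_t\sim q_t$ and an independent copy $U_t$ of $U$.
6. Play $X_t=c_t+U_t(Y_t-c_t)$ and observe $Z_t$.
7. Set $\hat\ell_t(y)=\phi_t(y)^\top Q_t^+\phi_t(Y_t)\,Z_t$ and $v_t(y)=\phi_t(y)^\top Q_t^+\phi_t(y)$.
8. Update $w_{t+1}(y)=w_t(y)\exp\big(-\eta\hat\ell_t(y)+3\beta\eta^2v_t(y)\big)$.

---

Here $Q_t^+$ is the pseudoinverse. We assume $T\ge\kappa H$, which gives $\gamma\le1/2$. For smaller $T$ the upper bounds below exceed $T$, so any strategy satisfies them.

The algorithm recenters its features at the mean of the weights in every round (line 3). It plays a convex combination of two feasible points (line 6), and estimates the losses of all candidates from one observation (line 7). With $\beta=1$, poorly explored candidates receive a bonus (line 8). The quantity being estimated is a smoothed version of the loss.

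**Definition 2.** The *radial smoothing* of $f\in\mathcal F(K)$ at $c\in K^\circ$ is $S_cf(y)=\mathbb Ef(c+U(y-c))$.

Write $\langle p,g\rangle=\sum_yp(y)g(y)$. The argument of [5] shows that regret for the smoothed loss controls regret for the true loss.

**Proposition 1.** Let $p$ be a distribution on $\mathcal Y$ with mean $c$. For all $f\in\mathcal F(K)$ and $y\in\mathcal Y$,
$$\bar u\big(\langle p,S_cf\rangle-f(y)\big)\le\langle p,S_cf\rangle-S_cf(y).$$

The components $f_i$ may be large and cancel one another on $K$. The next lemma says that only their affine parts can do so.

**Lemma 1.** Let $f\in\mathcal F(K)$ and $J_i(s)=(1-s)f_i(0)+sf_i(1)-f_i(s)$. Then $J_i$ maps $[0,1]$ into $[0,1]$ and is $(1/\varepsilon)$-Lipschitz on $[\varepsilon,1-\varepsilon]$.

We can now state the main result.

**Theorem 1.** RSEW has the following guarantees.

(a) If $\beta=1$, then with probability at least $1-\delta$, $\ \max_{x\in\mathcal X}R_T(x)\le26\sqrt{\kappa HT}$.

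(b) If $\beta=0$, then $\max_{x\in\mathcal X}\mathbb ER_T(x)\le26\sqrt{\kappa HT}$.

(c) If $\beta=1$ and $\kappa=D$, there is a choice of $\mathcal X$ such that, with probability at least $1-\delta$,
$$\sup_{x\in K}R_T(x)\le1+117L\sqrt{mT\Big(d\ln(1+2dT)+\ln\frac3\delta\Big)}.$$

Taking $\delta=1/T$ in (c) gives expected regret $O(\sqrt{mdT}\log^{3/2}(mT))$. The factor $m$ is the cost of estimation, and the factor $d$ comes from the logarithm of the number of candidates.

The proof rests on the next lemma, which we prove here. The remaining proofs are in the appendix.

**Lemma 2.** For every $f\in\mathcal F(K)$ and $c\in K^\circ$, there is $\theta\in\mathbb R^D$ such that
$$|S_cf(y)-\langle\theta,\phi_c(y)\rangle|\le\frac1{2T}\qquad\text{for all }y\in K^\circ.$$

*Proof.* By separability, $S_cf(y)=\sum_i\mathbb Ef_i(c_i+Us_i)$, where $s_i=y_i-c_i\in[-1,1]$. It suffices to approximate the $i$-th term within $2^{-L}$ by the constant and the features of coordinate $i$, because $m2^{-L}\le1/(2T)$.

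The function $f_i+J_i$ is affine. Its contribution is affine in $s_i$ and is represented exactly, so only $J_i$ remains. By (1), the argument $c_i+Us_i$ lies in $[\varepsilon,1-\varepsilon]$. Restrict $J_i$ to that interval and extend it to $\mathbb R$ by its endpoint values. By Lemma 1, the result is a $2^L$-Lipschitz function $J:\mathbb R\to[0,1]$. We must approximate
$$\psi(s)=\mathbb EJ(c_i+Us),\qquad|s|\le1.$$

For $|s|\le e^{-3L/2}$ a constant suffices, since $|\psi(s)-J(c_i)|\le2^Le^{-3L/2}\le2^{-L}$.

For larger $|s|$, fix a sign $\sigma$ and let $g(v)=J(c_i+\sigma e^v)$. On continuous functions, define the commuting operators
$$Ah(v)=L\int_0^{1/L}h(v-w)\,dw,\qquad \nabla h(v)=h(v)-h(v-1/L).$$
The definition of $U$ gives $\psi(\sigma e^v)=A^Lg(v)$. Since $(Ah)'=L\nabla h$, the function $A^Lg$ has $L$ continuous derivatives, and
$$\big\|(A^Lg)^{(L)}\big\|_\infty=L^L\|\nabla^Lg\|_\infty\le(2L)^L.$$
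On a cell $I_{\sigma,j}$, the variable $v=\ln|s|$ ranges over an interval of length $1/6$. The Taylor polynomial of $A^Lg$ of degree $L-1$ at the midpoint of this interval has error at most
$$\frac{(2L)^L}{12^L\,L!}\le\Big(\frac e6\Big)^L\le2^{-L},$$
where we used $L!\ge(L/e)^L$.

Thus $\psi-J(c_i)$ is within $2^{-L}$ of a function that vanishes outside the cells and is, on each cell, a polynomial in $\ln|s|$ of degree less than $L$. Such a function is a linear combination of the features. ∎

The lemma does not require $S_cf$ to be close to $f$, and in general it is not. Proposition 1 handles the difference between the two at the cost of a constant factor in the regret.

A standard hypercube argument shows that Theorem 1 is tight up to logarithms whenever $d=\Omega(m)$, whatever the shape of $K$.

**Theorem 2.** For every $K$ there is $T_0$ such that the following holds for $T\ge T_0$. Every learner has $\max_{x\in K}\mathbb ER_T(x)\ge d\sqrt T/8$ on some stochastic instance with standard Gaussian noise.

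### 3.1 Implementing Lines 3–8 under a Budget Constraint

The set $\mathcal X$ is exponentially large in general. When $\beta=0$, however, the update in line 8 is a product of functions of single coordinates. Under a budget constraint, this permits dynamic programming. For an integer $G\ge1$, let
$$\mathcal Z_G=\Big\{z\in\mathbb Z_{\ge0}^m:\sum_iz_i\le G\Big\}.$$
It remains to find a design without enumerating $\mathcal Z_G$. We build one by exploring each dyadic range of allocations separately. Running times count real arithmetic operations, exponentials, logarithms and uniform random draws.

**Theorem 3.** Let $K=\{x\ge0:\sum_ix_i\le1\}$, $\mathcal X=\mathcal Z_G/G$, $\beta=0$, and $\kappa=64(\lfloor\log_2G\rfloor+2)^2D$. Each round of RSEW can be implemented in time polynomial in $m$, $G$ and $\log T$.

## 4 Applications

Both applications have versions with integer decisions. Call a polytope $P$ *box-integer* if every nonempty set $P\cap(z+[0,1]^m)$, $z\in\mathbb Z^m$, has integer vertices. This holds when $P$ is defined by a totally unimodular system with an integer right-hand side [19].

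**Lemma 3.** Let $P$ be box-integer, and require the learner to play in $P\cap\mathbb Z^m$. Suppose each loss takes values in $[0,1]$ on this set and equals $\sum_if_i(x_i)$, where each $f_i$ has nondecreasing increments on the integers. Then Theorem 1 holds for RSEW followed by randomized rounding, with the losses extended to $P$ by linear interpolation of the $f_i$.

### 4.1 Blind Resource Allocation

A planner divides a budget among $m$ resources. In round $t$ the planner chooses $x\ge0$ with $\sum_ix_i\le B$ and receives
$$F_t(x)=\sum_{i=1}^mF_{t,i}(x_i)\in[0,1],$$
where each $F_{t,i}$ is concave. Only the total is observed, with noise. In the *indivisible* case, $B$ is a positive integer and $x$ must be integral. Taking $f_t=1-F_t$ gives an instance of BCO-S.

**Theorem 4.** Let $n=m$ in the divisible case and $n=\min\{m,B\}$ in the indivisible case.

(a) There is an algorithm with running time polynomial in $m$ and $T$ whose expected regret against every fixed allocation is $O(\sqrt{mnT}\log^{5/2}(mT))$.

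(b) If $m\ge32$ and $T\ge mn$, every learner has expected regret at least $\sqrt{mnT}/256$ on some stochastic instance with nondecreasing concave returns and standard Gaussian noise.

The stochastic and adversarial problems therefore have the same minimax rate up to logarithms. Once $B\ge m$, a finer division of the budget does not increase this rate.

### 4.2 Routing with Congestion Costs

An operator sends fixed demands through a capacitated directed network with $m$ arcs. Arc $e$ has an unknown convex cost $f_{t,e}(x_e)$ that may change over time. The operator observes only a noisy value of the total cost, which is normalized to $[0,1]$.

The feasible flows form a polytope of dimension $d\le m$, so Theorem 1 gives regret $\tilde O(\sqrt{mdT})$. For integer capacities and demands, Lemma 3 gives the same bound for integer flows, independently of the size of the capacities.

Suppose the network is connected, has $\nu$ nodes, and admits a flow strictly between zero and capacity on every arc. Then $d=m-\nu+1$. If $m\ge2\nu$, Theorem 2 shows that the minimax regret for divisible flows is $\tilde\Theta(m\sqrt T)$ for large $T$.

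## 5 Applying RSEW to Linear Bandits

Linear losses are separable in any coordinate system, so for them we may take $m=d$. Theorem 1(b) then gives $O(L\sqrt{dT\ln(3|\mathcal X|)})$ for a learner allowed to play in the convex hull of $\mathcal X$. This is the linear bandit bound of [8], multiplied by $L$.

One can also turn indivisible allocation into a linear bandit, using one indicator feature for each resource and each amount. The dimension is then of order $mB$, and [8] gives regret of order $\sqrt{mBnT}$ up to logarithms. Theorem 4 removes the factor $\sqrt B$.

Curvature can still make a particular set harder. On the simplex, linear losses have regret $\tilde O(\sqrt{mT})$, because only the vertices need to be candidates. Separable convex losses require $\Omega(m\sqrt T)$ by Theorem 4(b). In our bound, this increase comes from the number of candidates, while the cost of estimation changes only by logarithms.

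## 6 Future Work

Several questions remain. We do not know whether the rate of Theorem 1 can be attained in polynomial time on every convex set, or even on flow polytopes. Our upper and lower bounds differ by logarithmic factors, and by a further $\sqrt{m/d}$ when $d\ll m$. It would also be useful to allow convex terms that depend on two or three coordinates each. Lemma 2 does not cover such terms, because radial smoothing leaves their angular variation unsmoothed.

# Appendix

Appendix A proves the results of Section 3, and Appendix B proves those of Section 4.

## A Proofs for Section 3: Solving BCO-S

### A.1 Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* If $Y\sim p$ is independent of $U$, then $c+U(Y-c)$ has mean $c$. Jensen's inequality gives $f(c)\le\langle p,S_cf\rangle$. By convexity along the segment from $c$ to $y$,
$$S_cf(y)\le(1-\bar u)f(c)+\bar uf(y)\le(1-\bar u)\langle p,S_cf\rangle+\bar uf(y).$$
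Rearranging proves the claim. ∎

*Proof of Lemma 1.* Take $x,x'\in K$ with $x_i=0$ and $x_i'=1$. For $s\in[0,1]$, the quantity
$$(1-s)f(x)+sf(x')-f((1-s)x+sx')$$
is at most $1$. It is the sum of the corresponding quantities for the $m$ components. Each of these is nonnegative by convexity, and the $i$-th is $J_i(s)$. Hence $0\le J_i(s)\le1$.

The function $J_i$ is concave. For $\varepsilon\le s<s'\le1-\varepsilon$, it follows that
$$-\frac1\varepsilon\le\frac{J_i(1)-J_i(s')}{1-s'}\le\frac{J_i(s')-J_i(s)}{s'-s}\le\frac{J_i(s)-J_i(0)}{s}\le\frac1\varepsilon.\qquad∎$$

### A.2 Proof of Theorem 1

Since $H\ge1$, $\kappa\ge20$ and $T\ge\kappa H$, we have
$$T\ge20,\qquad\gamma\le\frac12,\qquad\frac1{2T}\le\eta\le\frac1{40}.$$

The analysis uses only two properties of the feedback. Conditionally on the past, $f_t$, $Y_t$ and $U_t$,
$$\mathbb EZ_t=f_t(X_t),\qquad\mathbb Ee^{aZ_t}\le1+af_t(X_t)+3a^2\quad\text{for }|a|\le1.\tag{2}$$
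For the inequality, the noise assumption bounds the left side by $e^u$, where $u=af_t(X_t)+a^2/2$. Now use $|u|\le3|a|/2$ and $e^u\le1+u+u^2$, which holds for $u\le3/2$.

Let $\mathbb E_t$ denote expectation given the past and $f_t$. Put $\ell_t=S_{c_t}f_t$ and $\tilde\ell_t=\mathbb E_t\hat\ell_t$. Then $\ell_t$ takes values in $[0,1]$, and $\mathbb E_t[Z_t\mid Y_t]=\ell_t(Y_t)$.

**Lemma 4.** For every $t$ and $y\in\mathcal Y$:

(i) $v_t(y)\le1/\eta$ and $\langle p_t,v_t\rangle\le2\kappa$;

(ii) $|\tilde\ell_t(y)-\ell_t(y)|\le T^{-1/2}$;

(iii) $\mathbb E_te^{\pm\eta\hat\ell_t(y)}\le\exp\big(\pm\eta\tilde\ell_t(y)+3\eta^2v_t(y)\big)$.

*Proof.* We omit the index $t$. Since $q\ge\gamma\pi$ and $\kappa/\gamma=1/\eta$, the design property gives
$$\langle\theta,\phi(y)\rangle^2\le\eta^{-1}\theta^\top Q\theta\quad\text{for all }\theta.$$
In particular, $\phi(y)$ is orthogonal to the kernel of $Q$ and lies in its range. Taking $\theta=Q^+\phi(y)$ gives $v(y)\le1/\eta$. Moreover, $\langle q,v\rangle=\operatorname{tr}(Q^+Q)\le D\le\kappa$ and $p\le2q$. This proves (i).

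Let $\Gamma(y,y')=\phi(y)^\top Q^+\phi(y')$. By Cauchy–Schwarz, $|\Gamma(y,y')|\le1/\eta$. For $Y\sim q$, the definition of $Q$ gives
$$\mathbb E\,\Gamma(y,Y)^2=v(y),\qquad\mathbb E\big[\Gamma(y,Y)\langle\theta,\phi(Y)\rangle\big]=\langle\theta,\phi(y)\rangle.\tag{3}$$
By Lemma 2, write $\ell=\langle\theta,\phi\rangle+r$ with $|r|\le1/(2T)$ on $\mathcal Y$. Since $\tilde\ell(y)=\mathbb E[\Gamma(y,Y)\ell(Y)]$, equation (3) yields
$$|\tilde\ell(y)-\ell(y)|=\big|\mathbb E[\Gamma(y,Y)r(Y)]-r(y)\big|\le\frac{\sqrt{v(y)}+1}{2T}\le\frac{\sqrt{2T}+1}{2T}\le\frac1{\sqrt T}.$$
This proves (ii).

For (iii), apply (2) with $a=\pm\eta\Gamma(y,Y)$ and average over $Y$ and $U$. By (3), the result is at most $1\pm\eta\tilde\ell(y)+3\eta^2v(y)$. Finally, use $1+u\le e^u$. ∎

*Proof of Theorem 1.* Let $W_t=\sum_yw_t(y)$. By Lemma 4(iii), for either value of $\beta$,
$$\mathbb E_t\frac{W_{t+1}}{W_t}\le\sum_yp_t(y)\exp\big(-\eta\tilde\ell_t(y)+6\eta^2v_t(y)\big).$$
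By Lemma 4(i) and (ii), each exponent has absolute value at most $8\eta\le1/5$. Using $e^u\le1+u+u^2$ and $64\le4\kappa$, we obtain
$$\mathbb E_t\frac{W_{t+1}}{W_t}\le1-\eta\langle p_t,\tilde\ell_t\rangle+12\eta^2\kappa+64\eta^2\le\exp\big(-\eta\langle p_t,\tilde\ell_t\rangle+16\eta^2\kappa\big).\tag{4}$$

Define
$$M=\frac{W_{T+1}}{W_1}\exp\Big(\eta\sum_t\langle p_t,\tilde\ell_t\rangle-16\eta^2\kappa T\Big),$$
$$M_y=\exp\sum_t\Big(\eta\big(\hat\ell_t(y)-\tilde\ell_t(y)\big)-3\beta\eta^2v_t(y)\Big).$$
Iterating (4) gives $\mathbb EM\le1$. We also have $W_1=|\mathcal Y|$ and
$$W_{T+1}\ge w_{T+1}(y)=M_y^{-1}\exp\Big(-\eta\sum_t\tilde\ell_t(y)\Big).$$
Taking logarithms gives
$$\sum_t\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_t(y)\big)\le\frac{\ln(|\mathcal Y|MM_y)}\eta+16\eta\kappa T.$$
By Lemma 4(ii) and Proposition 1, every $y\in\mathcal Y$ therefore satisfies
$$\bar u\sum_t\big(\langle p_t,\ell_t\rangle-f_t(y)\big)\le\frac{\ln(|\mathcal Y|MM_y)}\eta+16\eta\kappa T+2\sqrt T.\tag{5}$$
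The loss actually incurred satisfies
$$\mathbb E_tf_t(X_t)=\langle q_t,\ell_t\rangle\le\langle p_t,\ell_t\rangle+\eta\kappa.\tag{6}$$

*Part (a).* When $\beta=1$, Lemma 4(iii) gives $\mathbb EM_y\le1$. Each of the following events has probability at least $1-\delta/3$:

- $M\le3/\delta$, by Markov's inequality;
- $M_y\le3|\mathcal Y|/\delta$ for all $y$, by Markov's inequality and a union bound;
- $\sum_t(f_t(X_t)-\mathbb E_tf_t(X_t))\le\sqrt{TH/2}$, by the Hoeffding–Azuma inequality.

On their intersection, $\ln(|\mathcal Y|MM_y)\le2H$. For $x\in\mathcal X$, take $y=\mathrm{sh}(x)$ and combine (1), (5), (6) and $\bar u\ge1/2$:
$$R_T(x)\le\frac{4H}\eta+33\eta\kappa T+4\sqrt T+\sqrt{TH/2}+1.\tag{7}$$
The first two terms sum to $24.5\sqrt{\kappa HT}$. Since $\kappa,T\ge20$ and $H\ge1$, the others sum to at most $1.2\sqrt{\kappa HT}$.

*Part (b).* When $\beta=0$, we have $\mathbb E\ln M_y=0$. Jensen's inequality gives $\mathbb E\ln M\le0$. Taking expectations in (5) and using (1) and (6) bounds $\mathbb ER_T(x)$ by the right side of (7).

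*Part (c).* By John's theorem [20], the affine hull of $K$ has affine coordinates in which $\mathbb B\subseteq K\subseteq d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. We use these coordinates only to choose $\mathcal X$. Let $\mathcal X$ be a maximal $(1/T)$-separated subset of $K$. Comparing volumes gives $|\mathcal X|\le(1+2dT)^d$.

For $x\in K$, the point $(1-1/T)x$ lies in $K$, so some $x'\in\mathcal X$ is within distance $1/T$ of it. Thus $x'=(1-1/T)x+z/T$ for some $z\in\mathbb B\subseteq K$. Convexity gives $f_t(x')\le f_t(x)+1/T$ for all $t$, and hence $R_T(x)\le R_T(x')+1$. Now apply (a) with $\kappa=D\le20mL^2$, noting that $26\sqrt{20}<117$. ∎

### A.3 Proof of Theorem 2

Some $d$ coordinates, say the first $d$, project $K$ onto a set with nonempty interior. This projection contains a cube $\prod_{i\le d}[a_i-\rho,a_i+\rho]$ with $\rho>0$. Let $\Delta=1/(2\sqrt T)$. For $\theta\in\{-1,1\}^d$, define
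$$f_\theta(x)=\Delta\sum_{i=1}^d\Big|\frac{x_i-a_i}\rho-\theta_i\Big|.$$
Its minimum on $K$ is zero and its maximum is at most $\Delta d/\rho$. Hence $f_\theta\in\mathcal F(K)$ whenever $T\ge T_0:=d^2/(4\rho^2)$.

Fix $i$ and all signs except $\theta_i$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the interaction for the two values of $\theta_i$. The two losses differ by at most $2\Delta$ everywhere. Their Kullback–Leibler divergence is therefore at most $2\Delta^2T=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $N_i$ count the rounds with $X_{t,i}\ge a_i$. Coordinate $i$ contributes at least $\Delta N_i$ to the regret when $\theta_i=-1$, and at least $\Delta(T-N_i)$ when $\theta_i=1$. Its average expected contribution is at least
$$\frac\Delta2\big(\mathbb E_-N_i+T-\mathbb E_+N_i\big)\ge\frac{\Delta T}4=\frac{\sqrt T}8.$$
Average over the other signs and sum over $i$. Some $\theta$ then has expected regret at least $d\sqrt T/8$. ∎

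### A.4 Proof of Theorem 3

Index the candidates by $z\in\mathcal Z_G$. The map $\mathrm{sh}$ acts coordinatewise, so each nonconstant feature depends on a single $z_i$. Every linear combination of the features can thus be written as
$$h(z)=h(0)+\sum_ih_i(z_i),\qquad h_i(0)=0,$$
where $h_i$ belongs to a known space of dimension at most $D_1=1+18L^2$.

*Constructing the design.* Let $\Lambda=\lfloor\log_2G\rfloor+1$. For $j=1,\dots,\Lambda$, put
$$u_j=\min\{2^j-1,G\},\qquad C_j=\{2^{j-1},\dots,u_j\},\qquad k_j=\min\{m,\lfloor G/u_j\rfloor\}.$$
Since $G/2^{j-1}\le2G/u_j\le4\lfloor G/u_j\rfloor$, each $z\in\mathcal Z_G$ has at most $4k_j$ coordinates in $C_j$.

For an explicit list of vectors in $\mathbb R^{D_1}$, a $2D_1$-design can be computed in time polynomial in $D_1$ and the length of the list [21]. So for each $i$ and $j$ we can compute a distribution $\nu_{ij}$ on $C_j$ such that every admissible $h_i$ satisfies
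$$\max_{a\in C_j}h_i(a)^2\le2D_1\,\mathbb E_{\nu_{ij}}h_i^2.$$

To define a distribution $\pi^{(j)}$, split the coordinates into $k_j$ nonempty groups of size at most $2m/k_j$. Treat the groups independently. With probability $1/2$, a group is set to zero. Otherwise, one uniformly chosen member $i$ receives a value drawn from $\nu_{ij}$, and the other members receive zero. The total is at most $k_ju_j\le G$, so the resulting vector is feasible.

Let $\pi^{(0)}$ be the point mass at zero. Let $\pi$ be the uniform mixture of $\pi^{(0)},\dots,\pi^{(\Lambda)}$.

*Quality of the design.* Under $\pi^{(j)}$ with $j\ge1$, the contribution of a group to $h$ is zero with probability at least $1/2$. By Cauchy–Schwarz, its variance is at least half its second moment. The groups are independent, so
$$\mathbb E_{\pi^{(j)}}h^2\ge\operatorname{Var}_{\pi^{(j)}}h\ge\frac{k_j}{8m}\sum_i\mathbb E_{\nu_{ij}}h_i^2.$$
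For any $z\in\mathcal Z_G$, another application of Cauchy–Schwarz gives
$$\Big(\sum_{i:z_i\in C_j}h_i(z_i)\Big)^2\le4k_j\cdot2D_1\sum_i\mathbb E_{\nu_{ij}}h_i^2\le64mD_1\,\mathbb E_{\pi^{(j)}}h^2.$$
Also $h(0)^2=\mathbb E_{\pi^{(0)}}h^2$. The value $h(z)$ is the sum of $h(0)$ and these $\Lambda$ partial sums. Therefore
$$h(z)^2\le64mD_1(\Lambda+1)\sum_{j=0}^\Lambda\mathbb E_{\pi^{(j)}}h^2\le64(\Lambda+1)^2D\,\mathbb E_\pi h^2.$$
So $\pi$ is a $\kappa$-design. Its one- and two-coordinate marginals are explicit. We can therefore sample from it and compute its contribution to $Q_t$ in polynomial time.

*Maintaining the weights.* With $\beta=0$, line 8 preserves the form $w_t(z)\propto\prod_iw_{t,i}(z_i)$. We store these $m$ tables. For any functions $g_1,\dots,g_m$, the recursion
$$P_0(u)=1,\qquad P_i(u)=\sum_{a=0}^ug_i(a)P_{i-1}(u-a)\qquad(0\le u\le G)$$
computes $P_m(G)=\sum_{z\in\mathcal Z_G}\prod_ig_i(z_i)$ in $O(mG^2)$ operations. Every coordinate of $c_t$ and every entry of $\mathbb E_{p_t}[\phi_t\phi_t^\top]$ is a ratio of two such sums.

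To sample from $p_t$, take $g_i=w_{t,i}$ and draw $z_m,\dots,z_1$ in turn. When the remaining budget is $u$, choose $z_i=a$ with probability $g_i(a)P_{i-1}(u-a)/P_i(u)$. ∎

## B Proofs for Section 4: Applications

### B.1 Proof of Lemma 3

Let $\bar f$ be the separable convex function obtained by interpolating each $f_i$ linearly. Any $x\in P$ lies in $P\cap(\lfloor x\rfloor+[0,1]^m)$, so it is the mean of a random integer vertex $\hat X$ of that set. The function $\bar f$ is affine on that set. Hence $\mathbb Ef(\hat X)=\bar f(x)$, which also shows that $\bar f\in\mathcal F(P)$. The distribution of $\hat X$ does not depend on $f$.

Run RSEW on $P$ and play a rounding $\hat X_t$ of $X_t$. Conditionally on $\hat X_t$ as well, both statements in (2) hold with $f_t(\hat X_t)$ in place of $f_t(X_t)$. Averaging over the rounding gives (2) for $\bar f_t(X_t)$. So Lemma 4 and (5) hold for the losses $\bar f_t$.

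Finally, $f_t(\hat X_t)$ lies in $[0,1]$ and has the same conditional mean as $\bar f_t(X_t)$. Inequality (6) and the Hoeffding–Azuma step therefore apply to the incurred loss $f_t(\hat X_t)$ without change. ∎

### B.2 Proof of Theorem 4

*Part (a).* Rescale the budget polytope to $K=\{x\ge0:\sum_ix_i\le1\}$. Apply Theorem 3 with $\delta=1$. Take $G=mT$ in the divisible case and $G=\min\{B,mT\}$ in the indivisible case.

In the indivisible case with $G=B$, the set $\mathcal X$ contains every allowed allocation. Otherwise $G=mT$. For $x\in K$, round each coordinate of $(1-1/T)x$ up to a multiple of $1/G$. The result has the form $x'=(1-1/T)x+z/T$ with $z\in[0,1/m]^m\subseteq K$. Hence $x'\in\mathcal X$ and $R_T(x)\le R_T(x')+1$.

In both cases,
$$\ln|\mathcal X|=\ln\binom{m+G}m\le n\ln(2mT),\qquad\kappa=O(m\log^4(mT)).$$
Theorem 1(b) gives the stated regret, using Lemma 3 in the indivisible case.

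The rounding can be done by systematic sampling [22]. In the original units, let $s_i=x_1+\dots+x_i$ and $s_0=0$. Draw $V$ uniformly from $[0,1)$ and set
$$\hat X_i=\lfloor s_i+V\rfloor-\lfloor s_{i-1}+V\rfloor.$$
Then $\hat X_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$, $\mathbb E\hat X_i=x_i$, and $\sum_i\hat X_i\le B$.

*Part (b).* We apply the change-of-measure argument of [23] to many groups of resources. A stopping rule accounts for the learner's freedom to move budget between groups.

Let $N=\min\{n,\lfloor m/32\rfloor\}$ and $r=\lfloor m/N\rfloor$. Then
$$N\ge n/64,\qquad r\ge32,\qquad m/2\le Nr\le m.$$
Index $Nr$ of the resources by pairs $(g,j)$ with $1\le g\le N$ and $1\le j\le r$. Let $a=B/N$ in the divisible case and $a=\lfloor B/N\rfloor\ge1$ in the indivisible case. Put $z_{gj}(x)=\min\{x_{gj}/a,1\}$. Every feasible $x$ satisfies $\sum_{g,j}z_{gj}(x)\le B/a\le2N$.

Draw $\theta$ uniformly from $\{1,\dots,r\}^N$, and let the return be
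$$F_\theta(x)=\Delta\sum_{g=1}^Nz_{g\theta_g}(x),\qquad\Delta=\sqrt{\frac r{32T}}.$$
This function is separable, concave and nondecreasing. Its maximum is $\Delta N$, which is at most $1$ because $T\ge mn$. Since we average over $\theta$, we may assume that the learner is deterministic.

Let $\tau_g$ be the largest $t\in\{0,\dots,T\}$ such that $\sum_{t'\le t}\sum_jz_{gj}(X_{t'})\le8T$, and put
$$A_{gj}=\sum_{t\le\tau_g}z_{gj}(X_t).$$
Then $0\le A_{gj}\le T$ and $\sum_jA_{gj}\le8T$. The sum of $z_{gj}(X_t)$ over all $g$, $j$ and $t$ is at most $2NT$, so at most $N/4$ groups have $\tau_g<T$. Consequently,
$$\sum_tF_\theta(X_t)\le\Delta\Big(\sum_gA_{g\theta_g}+\frac{NT}4\Big).\tag{8}$$

Fix $g$ and the other entries of $\theta$. Let $\mathbb P_j$ be the law of the observations up to round $\tau_g$ when $\theta_g=j$. Let $\mathbb P_0$ be their law when the term of group $g$ is deleted from the return.

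Whether $t\le\tau_g$ is determined by the observations before round $t$, and $A_{gj}$ is a function of the stopped sequence of observations. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\Delta^2}2\,\mathbb E_0\sum_{t\le\tau_g}z_{gj}(X_t)^2\le\frac{\Delta^2}2\,\mathbb E_0A_{gj}.$$
By Pinsker's inequality,
$$\mathbb E_jA_{gj}\le\mathbb E_0A_{gj}+\frac{T\Delta}2\sqrt{\mathbb E_0A_{gj}}.$$
Averaging over $j$ and using concavity of the square root, we get
$$\frac1r\sum_j\mathbb E_jA_{gj}\le\frac{8T}r+\frac{T\Delta}2\sqrt{\frac{8T}r}\le\frac T4+\frac T4=\frac T2.$$

By (8), the expected total return is at most $3\Delta NT/4$. For some $\theta$, the expected regret is therefore at least
$$\frac{\Delta NT}4=\frac14\sqrt{\frac{N\cdot Nr\cdot T}{32}}\ge\frac{\sqrt{NmT}}{32}\ge\frac{\sqrt{mnT}}{256}.\qquad∎$$
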